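# ON SOLVABILITY AND WELL-POSEDNESS OF QUADRATIC MINIMIZATION UNDER INFINITELY MANY LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares problems for a bounded operator in Hilbert space. For an arbitrary system of linear inequalities, solvability for all data (right-hand sides $+\infty$ included) forces every bounded minimizing sequence to converge in norm to the solution set. For two-sided pointwise constraints in $L_2$ of a $\sigma$-finite measure, with arbitrary measurable extended-real bounds, solvability for all data is equivalent to Tikhonov well-posedness for all data and to Hoffman's inequality with a single constant. These properties hold exactly when the operator has closed range and its kernel splits into uniformly conditioned blocks of bounded finite size.

*AMS Subject Classification* (2020): Primary 49K40; Secondary 49J27, 90C34, 42C15

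*Key Words:* quadratic functional, well-posedness, Hoffman's lemma, pointwise constraints

**1.** Let $H$, $F$ be real Hilbert spaces, $A:H\to F$ a nonzero bounded linear operator, and $f\in F$. This paper is about the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U,\tag{1}$$

in which the nonempty set $U$ is either a polyhedron with an arbitrary set $I$ of constraints,

$$U=\{u\in H:\ \langle c_i,u\rangle\le\beta_i,\ i\in I\},\qquad \beta_i\in(-\infty,+\infty],\tag{2}$$

or a *box* in $H=L_2(\Omega,\mu)$,

$$U=\{u\in H:\ a\le u\le b\ \text{ a.e.}\}.\tag{3}$$

In (3) the measure $\mu$ is $\sigma$-finite and $a,b:\Omega\to[-\infty,+\infty]$ are measurable.

For finite $I$, Jaćimović, Krnić and Potapov [**1**] proved that (1), (2) is solvable for each $f$ if and only if it is well-posed, and that this happens exactly when $A$ is *normally solvable*, i.e., has closed range. Their proof of stability rests on Hoffman's lemma [**2**], which fails for infinitely many constraints. Its infinite-dimensional versions [**3**]–[**5**] keep the number of inequalities finite or assume a quantitative regularity condition. The Robinson–Ursescu theorem [**6**], [**7**] concerns only interior points of $AU$.

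We ask whether existence alone still implies stability. One set $U$ is no longer enough, as a compact operator on a ball shows, so the right-hand sides of the constraints are counted among the data. For (2) the answer is positive for bounded minimizing sequences (Theorem 1) and negative for unbounded ones. For (3) it is positive for all sequences, and we find all operators for which the problem is always solvable (Theorem 3, the main result). They reduce to independent finite-dimensional systems of bounded size. For every other operator, any prescribed modulus of stability fails on some bounded box (Theorem 4).

In $\mathbb R^n$ the constant $\gamma_*$ used below and its relation to Hoffman's lemma are well known; see [**8**], [**9**]. In $l_2$ the condition $\gamma_*>0$ says that the columns of $A$ form a Riesz frame [**10**]. Casazza [**11**] showed that such a frame consists of a Riesz basis and of vectors with uniformly finite expansions in it, and [**12**] relates the condition to weighted projections. Those results start from a uniform bound. Here the bound is deduced from solvability, and the measure need not be atomic. Minors, bases and pivoting are borrowed from matroid theory, where [**13**], [**14**] are combinatorial counterparts of the block decomposition.

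We write $N=\operatorname{Ker}A$, $P_M$ for the orthogonal projector onto $M$, $d$ for distance, $J_*$ for the infimum in (1) and $U_*$ for the solution set. The problem is solvable for each $f$ if and only if $AU$ is closed (see [**1**]). In that case $U_*=U\cap A^{-1}y_*$, where $y_*$ is the projection of $f$ onto $AU$, and

$$\|Au-y_*\|^2\le J(u)-J_*,\qquad u\in U.\tag{4}$$

*Definition.* The problem (1) is *well-posed in the sense of Tikhonov* if $U_*\ne\emptyset$ and $d(u_n,U_*)\to0$ whenever $u_n\in U$ and $J(u_n)\to J_*$.

**THEOREM 1.** *Fix $A$ and $(c_i)_{i\in I}$. Suppose that (1), (2) is solvable for each $f$ and each $\beta\in(-\infty,+\infty]^I$ with $U\neq\emptyset$. Then, for all such data, every bounded minimizing sequence satisfies $d(u_n,U_*)\to0$. If $U_*$ is bounded, in particular if the solution is unique, the problem is well-posed in the sense of Tikhonov.*

*Proof.* Suppose that a bounded minimizing sequence has $d(u_n,U_*)\ge2\delta>0$. A subsequence converges weakly to a solution, which we move to the origin. Then
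$$u_n\rightharpoonup0,\quad Au_n\to0,\quad \|u_n\|\le L,\quad \beta_i\ge0,\quad U_*=U\cap N.$$
The ball $\|z-u_n\|\le\delta$ is weakly compact and misses $U_*$. Hence there are a finite set $I_n\subset I$ and $\eta_n>0$ such that no point of this ball satisfies

$$\|Az\|\le\eta_n,\qquad\langle c_i,z\rangle\le\beta_i+\eta_n,\quad i\in I_n.\tag{5}$$

Passing to a subsequence, we may assume that $l!\,\|Au_l\|$ and $l!\,|\langle c_i,u_l\rangle|$ are at most $2^{-l}\eta_k$ whenever $l>k$ and $i\in I_k$. Put $x_k=\sum_{l=1}^k l!\,u_l$, $\rho_k=\sum_{l=1}^k l!$ and
$$V=\{w:\ \langle c_i,w+x_k\rangle\le\rho_k\beta_i+\eta_k\ \text{ for all }k\ge1,\ i\in I_k\}.$$
Every $-x_j$ lies in $V$. Indeed, for $i\in I_k$ the number $\langle c_i,x_k-x_j\rangle$ is at most $\rho_k\beta_i$ if $j\le k$, and at most $\eta_k$ if $j>k$.

Thus $V$ is a nonempty set of the form (2), and $AV$ is closed. So some $w\in V$ has $Aw=-\sum_l l!\,Au_l$. The point $z_k=(w+x_k)/\rho_k$ satisfies (5) with $n=k$, while
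$$\|z_k-u_k\|\le(\|w\|+2L\rho_{k-1})/\rho_k\to0.$$
This contradiction proves the first assertion.

Let $U_*$ be bounded and $u_*\in U_*$. If a minimizing sequence had $\|u_n\|\to\infty$, the points of the segments $[u_*,u_n]$ at distance $\operatorname{diam}U_*+1$ from $u_*$ would contradict the first assertion. □

Boundedness of the sequence cannot be omitted.

*Example.* Let $H=\mathbb R\times l_2$, $A(t,x)=t$, and write $x(s)=\sum_{k\ge0}x_ks^k$. Put $s_n=4^{-n}$, $\sigma_n=\frac12+s_n$, $K_n=s_n^{-n}$, and take the constraints
$$\pm K_nx(s_n)+x(\sigma_n)-nt\le\beta_n^\pm,\qquad n\ge1.$$
Note that $|x(\sigma_n)|\le2\|x\|$.

The set $AU$ is always closed. This is clear if all points of $U$ have the same $x$. Otherwise, since $t$ may be increased, $U$ contains points $(t,x)$, $(t,x')$ with $x\ne x'$. Let $k$ be the order of the zero of $x-x'$ at the origin, and fix $\tau\in\mathbb R$. There are $c>0$ and $n_0$ such that the midpoint $(t,\bar x)$ satisfies the constraints with $n>n_0$ with slack at least $cK_ns_n^k+n|t-\tau|$. Put $R=n_0|t-\tau|+1$. Passing to $(\tau,\bar x-R(2s)^m)$ increases the $n$th left-hand sides by at most
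$$K_nR(2s_n)^m-R+n|t-\tau|.$$
For large $m$ this point is therefore in $U$, and $AU=\mathbb R$.

Now take $\beta_n^\pm=K_n$, $f=0$ and
$$x^n(s)=2(K_n+1)(s-s_n)\big(1-(s-\sigma_n)^2\big)^{m_n},$$
with $m_n$ so large that $|x^n|\le\frac12$ at all $s_l,\sigma_l$ with $l\ne n$. The points $u_n=(1/n,x^n)$ lie in $U$ and form a minimizing sequence. Every solution has $x(\sigma_n)\le K_n=x^n(\sigma_n)-1$, so $d(u_n,U_*)\ge\frac12$.

**2.** We turn to boxes. Multiplication by a positive weight reduces everything to the case $\mu(\Omega)<\infty$, which we assume in the proofs. Sets are measurable and are taken modulo null sets. We regard $L_2(E)$ as a subspace of $L_2(\Omega)$. For a subspace $X$ put
$$X_E=X\cap L_2(E),\qquad X|_E=\{1_Ev:\ v\in X\}.$$
Let $K(v)$ be the cone of all $z\in L_2$ such that $zv\ge0$ and $z=0$ wherever $v=0$. It is a box, and it is the closure of $\{\varphi v:\ 0\le\varphi\in L_\infty\}$. Finally, with $\inf\emptyset=+\infty$, put
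$$\gamma(E)=\inf\{\|Au\|:\ u\in L_2(E),\ u\perp N_E,\ \|u\|=1\},\qquad\gamma_*=\inf_E\gamma(E).$$
Thus $\gamma(E)>0$ means that $AL_2(E)$ is closed.

**THEOREM 2.** *Let $\gamma_*>0$. Then for every box $U$ the set $AU$ is closed, and*

$$d(u,\,U\cap A^{-1}y)\le\gamma_*^{-1}\|Au-y\|,\qquad u\in U,\ y\in AU.\tag{6}$$

*Proof.* We first show that for each $h$ there is $w\in K(h)$ with $Aw=Ah$ and $\gamma_*\|w\|\le\|Ah\|$. Let $S=\{h\neq0\}$, and let $w_n$ minimize $\|w\|^2+n\,d(w,K(h))^2$ on $h+N_S$. The projection of $w_n$ onto $K(h)$ is $z_n=1_{E_n}w_n$, where $E_n=\{w_nh>0\}$. Optimality gives $w_n+n(w_n-z_n)\perp N_S$. Hence $z_n\perp N_{E_n}$ and $\gamma_*\|z_n\|\le\|Az_n\|$. Since $n\|w_n-z_n\|^2\le\|h\|^2$, we have $Az_n\to Ah$. Any weak cluster point of $(z_n)$ serves as $w$.

Now let $0<\gamma<\gamma_*$, and let $x$ minimize $\Phi(x)=\|Ax-y\|+\gamma\|x-u\|$ on $U$. Suppose that $Ax\neq y$. Take $\bar u\in U$ with $A\bar u=y$, and choose $w$ as above for $h=\bar u-x$. If $0\le\varphi\in L_\infty$ and $t>0$ is small, then $x+t\varphi h\in U$ and
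$$\Phi(x+t\varphi h)-\Phi(x)\le t\big(-\|Ah\|+\|A(\varphi h-w)\|+\gamma\|\varphi h\|\big).$$
The right-hand side is negative when $\varphi h$ is close to $w$, a contradiction. So $Ax=y$ and $\gamma\|x-u\|\le\Phi(u)=\|Au-y\|$, which gives (6).

By (6), every sequence $y_n\in AU$ with $\sum\|y_{n+1}-y_n\|<\infty$ is the image of a Cauchy sequence in $U$. Hence $AU$ is closed. □

It is not enough that each $\gamma(E)$ be positive. For $Au=\int_0^1u$ and $U=\{0\le u\le b\}$ with $0\le b\in L_1\setminus L_2$, the set $AU$ is not closed.

**3.** We now prove the converse of Theorem 2 and describe the operators to which it applies.

*Definition.* The kernel $N$ *splits into blocks* if there are $n\in\mathbb N$, $\kappa\ge1$ and an order-preserving unitary map of $L_2(\Omega)$ onto a space $\bigoplus_{k=1}^nL_2(Y_k;\mathbb R^k)$ which carries $N$ onto
$$\{u:\ \Lambda(y)u(y)=0\ \text{ a.e.}\}.$$
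Here the $Y_k$ are $\sigma$-finite measure spaces, possibly empty, and $\Lambda$ is a measurable $k\times k$ matrix on $Y_k$. Every nonzero subdeterminant of $\Lambda(y)$ is required to have modulus in $[\kappa^{-1},\kappa]$.

A *minor* is a subspace $X=(N_{S\cup G})|_S$ of $L_2(S)$, where $S\cap G=\emptyset$. Its complement $X^\perp$ is taken in $L_2(S)$. For $E\subset S$, both $X_E$ and $X|_E$ are minors in $L_2(E)$, and $(X^\perp)_E=(X|_E)^\perp$. For $V\subset L_2(S)$ we have

$$X+V=L_2(S)\cap A^{-1}\big(A(V+L_2(G))\big).\tag{7}$$

In particular, minors are closed if all $\gamma(E)$ are positive.

A closed subspace $M$ has *property* (P) if for each $v\in M$ there is $C_v$ such that $\|z\|\le C_v\|P_Mz\|$ for all $z\in K(v)$. Call $A$ *tame* if all $\gamma(E)$ are positive and all minors and their complements have (P).

**Lemma 1.** *If $AU$ is closed for every box $U$, then $A$ is tame.*

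*Proof.* The boxes $L_2(E)$ give $\gamma(E)>0$. Let $X\subset L_2(S)$ be a minor. By (7), $X+V$ is closed for every box $V\subset L_2(S)$.

Let $v\in X$ and $E=\{v\ne0\}$. The closed set $X-K(v)$ contains $\varphi v$ for all $\varphi\in L_\infty$, so it contains $L_2(E)$. Write $h\in L_2(E)$ as $h=w-k$ with $w\in X$, $k\in K(v)$. For $z\in K(v)$ we get $\langle h,z\rangle\le\|w\|\,\|P_Xz\|$. By the Banach–Steinhaus theorem, the set $\{z\in K(v):\|P_Xz\|\le1\}$ is bounded. Thus $X$ has (P).

Suppose that (P) fails for $X^\perp$ at $g$, and put $Q=P_{X^\perp}$. Choose $z_n\in K(g)$ with $\|z_n\|=n$ and $\|Qz_n\|\le2^{-n}$. The pointwise sum $b=\sum z_n$ is not in $L_2$. Let $V$ be the box of functions lying between $0$ and $b$. The point $y=\sum Qz_n$ is in the closure of $X+V$, so $y-u\in X$ for some $u\in V$. Then
$$\int gu=\langle g,y\rangle=\sum\langle g,z_n\rangle=\int gb.$$
Since $g(b-u)\ge0$, this forces $u=b$, which is impossible. □

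**Lemma 2.** *Let $M\subset L_2(S)$ have* (P). *There are $C,\eta>0$ such that, for all $v\in M$ and all $D\subset S$ with $\mu(D)<\eta$,*

$$\|z\|\le C\|P_Mz\|\quad\text{for }z\in K(v)\cap L_2(D),\tag{8}$$

$$d(v,M_{S\setminus D})\le C\|1_Dv\|.\tag{9}$$

*Proof.* The closed sets
$$F_n=\{v\in M:\ \|\varphi v\|\le n\|P_M(\varphi v)\|\text{ for all }0\le\varphi\in L_\infty\}$$
cover $M$. By Baire's theorem, some $F_C$ contains an open ball of $M$, with centre $v_0$ and radius $r$. Choose $\eta$ so that $\mu(D)<\eta$ implies $2C\|1_Dv_0\|<r$.

A minimizer $v_1$ of $2C\|1_Dv\|+\|v-v_0\|$ on $M$ lies in this ball. If $z=1_Dv_1\ne0$, the derivative of this functional in the direction $-P_Mz$ is at most
$$-2C\|P_Mz\|^2/\|z\|+\|P_Mz\|<0.$$
So $v_1$ vanishes on $D$. For $v\in M$ and small $t>0$, the function $v_1+tv$ belongs to $F_C$ and equals $tv$ on $D$. This proves (8).

For the operator $Tv=1_Dv$ on $M$, (8) gives $\|Tv\|\le C\|T^*Tv\|$. Hence the spectrum of $T^*T$ misses $(0,C^{-2})$, which is (9). □

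A set $B\subset S$ is a *basis* for $X\subset L_2(S)$ if $L_2(S)$ is the direct sum of $L_2(B)$ and $X$. Equivalently, the restriction map $X\to L_2(S\setminus B)$ is bijective.

**Lemma 3.** *If $A$ is tame, every minor has a basis.*

*Proof.* Let $M$ be a minor or the complement of one. If $E_n\uparrow E$ and all $M_{E_n}$ are zero, then (9), applied to $M_E$, gives $M_E=0$. By exhaustion, there is a maximal set $E$ with $M_E=0$.

Call a minor $X\subset L_2(S)$ *full* if $X_D\ne0$ for each nonnull $D\subset S$. We claim that, if $X$ is full and $S$ is nonnull, there is a nonnull $D\subset S$ with $(X^\perp)_D=0$. An atom of $S$ has this property. If there is no atom, take $0<\mu(D)<\eta$, with $\eta$ from Lemma 2 for $X$.

Every $E\subset S$ is the support of an element of $X$: add up, with small coefficients, a maximal family of disjointly supported nonzero elements of $X_E$. Given $z\in L_2(D)$ and $v\in X$, let $E=\{z\ne0,\ zv\le0\}$ and take $v'\in X$ with support $E$. One of $\pm v'$ has the sign of $z$ on at least half of $E$. Adding a large multiple of it to $v$ reduces $\mu(E)$ by at least a third. Repeating this, we get $v_n\in X$ and sets $E_n$ with $\mu(E_n)\to0$ and $1_{D\setminus E_n}z\in K(v_n)$. Now (8) gives $\|z\|\le C\|P_Xz\|$, which proves the claim.

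Next, a full minor equals $L_2(S)$. Take a maximal $E$ with $(X^\perp)_E=0$. If $S\setminus E$ is nonnull, let $D\subset S\setminus E$ be given by the claim for the full minor $X_{S\setminus E}$. For $g\in(X^\perp)_{E\cup D}$ we have $1_Dg\perp X_{S\setminus E}$, so $1_Dg=0$, and then $g=0$. This contradicts maximality. Hence $E=S$ and $X^\perp=0$.

Finally, let $X$ be any minor and $B$ a maximal set with $X_B=0$. By maximality $X|_{S\setminus B}$ is full. It therefore equals $L_2(S\setminus B)$, and $B$ is a basis. □

The *graph* of a matrix has its rows and columns as vertices and its nonzero entries as edges.

**Lemma 4.** *For $0<\theta\le L$ there is $n_0$ with the following property. Suppose that a finite matrix has norm at most $L$, its graph is connected, and the inverses of its invertible submatrices have norms at most $1/\theta$. Then the graph has at most $n_0$ vertices.*

*Proof.* Nonzero entries have modulus at least $\theta$, so the degrees are at most $(L/\theta)^2$. It remains to bound the diameter.

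A shortest path through rows and columns $r_1,q_1,\dots,r_k,q_k$ gives a bidiagonal submatrix, with diagonal $a_1,\dots,a_k$ and subdiagonal $b_1,\dots,b_{k-1}$. The first column of its inverse has the entries
$$x_j=\pm\frac{b_1\cdots b_{j-1}}{a_1\cdots a_j}.$$
For $j\ge2$, the inverse of the submatrix with rows $r_2,\dots,r_j$ and columns $q_1,\dots,q_{j-1}$ has the corner entry $\pm1/(a_1a_jx_j)$. Hence $|x_j|\ge\theta/L^2$, and this also holds for $j=1$. Since $\|x\|\le1/\theta$, we get $k\le(L/\theta)^4$. □

**Lemma 5.** *If $A$ is tame, then $N$ splits into blocks.*

*Proof. Step 1: choice of a basis.* Measurable sets form a complete metric space with distance $\mu(E\triangle E')$. Put $T_E=1_EA^*A1_E$. The inequality $\gamma(E)\ge\delta$ means that $\|T_Eu\|^2\ge\delta^2\langle T_Eu,u\rangle$ for all $u$, so it defines a closed subset of this space. Apply Baire's theorem to the closure of the set of bases for $N$. We get a basis $B$ and $\delta,\eta>0$ such that $\|Au\|\ge\delta\|u\|$ on $L_2(B')$ for every basis $B'$ with $\mu(B\triangle B')<\eta$.

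Put $S=\Omega\setminus B$. Then $N=\{x+Wx:\ x\in L_2(S)\}$ with a bounded operator $W:L_2(S)\to L_2(B)$. For $D\subset S$, $T\subset B$, let $W_{TD}=1_TW:L_2(D)\to L_2(T)$. The subspace $\{x+W_{TD}x\}$ is a minor, and hence so are the kernel and the range of $W_{TD}$. Let $D'$ be a basis for the kernel and $T\setminus T'$ a basis for the range. Then $W_{T'D'}$ is invertible, and consequently $B'=(B\setminus T')\cup D'$ is a basis for $N$.

For $x\in L_2(D')$, the function $u=x+1_{B\setminus T'}Wx$ belongs to $L_2(B')$, and $Au=-AW_{T'D'}x$. So $\mu(D\cup T)<\eta$ implies $\|W_{T'D'}^{-1}\|\le1/\theta$, where $\theta=\delta/\|A\|$. Note that $D'=D$ if $W_{TD}$ is injective, and $T'=T$ if its adjoint is injective.

Let $\widetilde W=W1_S+W^*1_B$ and $L=\max(\|W\|,\theta)$. For sets $E,E'$, one in $S$ and the other in $B$, we have proved two facts about the block $1_{E'}\widetilde W:L_2(E)\to L_2(E')$.

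(a) If it is nonzero, it is injective on $L_2(E_0)$ for some nonnull $E_0\subset E$.

(b) If it is injective and $\mu(E\cup E')<\eta$, it is bounded below by $\theta$.

Let $\partial E$ be the smallest set supporting all functions in $\widetilde WL_2(E)$. The map $\partial$ preserves countable unions. It is symmetric in the sense that $E'\cap\partial E$ is null if and only if $E\cap\partial E'$ is null.

*Step 2: the atoms.* For an atom $e\subset S$, the space $N_{B\cup e}$ is spanned by $v=1_e+W1_e$. By (9), $\|v\|\le C\|1_Dv\|$ for all sufficiently small nonnull subsets $D$ of the support of $v$. So this support is a finite union of atoms. For an atom $e\subset B$ the same argument applies to $(N^\perp)_{S\cup e}$, which is spanned by $1_e-W^*1_e$.

Thus $\partial$ preserves both the atomic part of $\Omega$ and the nonatomic part $\Omega_c$. On the atomic part, $W$ is a matrix with a locally finite graph. Remove finitely many atoms so that the remaining ones have total measure less than $\eta$. By (b) and Lemma 4, the components of the remaining graph have at most $n_0$ vertices. Hence all components of the original graph are finite, and all but finitely many of their matrices satisfy the hypotheses of Lemma 4.

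In Steps 3 and 4 all sets lie in $\Omega_c$.

*Step 3: neighbours of a small set.* Let $D$ be a nonnull subset of $S$ or of $B$, and suppose that $D\subset\partial T_1\cap\dots\cap\partial T_k$ for disjoint sets $T_j$ on the other side. Then $k\le(L/\theta)^2$. Indeed, after subdividing the $T_j$ and shrinking $D$, we may assume that all these sets have measure less than $\eta/2$. By (a), we can shrink $D$ until all the operators $1_{T_j}\widetilde W$ are injective on $L_2(D)$. Then (b) gives $k\theta^2\le L^2$.

We claim that each nonnull subset $E$ of $S$ or of $B$ contains a nonnull $D$ with the following property:

(c) $\partial D$ is a disjoint union of sets $T_1,\dots,T_k$, $k\ge0$, and each map $Z\mapsto T_j\cap\partial Z$ is an isomorphism of the measure algebra of $D$ onto that of $T_j$.

Choose $D\subset E$ and $T_1,\dots,T_k$ as above with $k$ maximal. By maximality, $\partial D\subset\bigcup T_j$, and the map $T\mapsto D\cap\partial T$ preserves disjointness of subsets of each $T_j$. These properties persist when $D$ is shrunk and $T_j$ is replaced by $T_j\cap\partial D$. We always make this replacement.

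Fix $j$. The same maximal choice, made in the opposite direction among subsets of $D$, gives $D_1\subset D$ and a nonnull $T'\subset T_j\cap\partial D_1$ such that $Z\mapsto T'\cap\partial Z$ preserves disjointness of subsets of $D_1$. Replace $D$ by $D_1\cap\partial T'$. This nonnull set misses $\partial(T_j\setminus T')$, so the new $T_j$ lies in $T'$. Now both $Z\mapsto T_j\cap\partial Z$ and $T\mapsto D\cap\partial T$ preserve unions and complements. By the symmetry of $\partial$ they are mutually inverse. Doing this for each $j$ proves (c). Property (c) passes to nonnull subsets of $D$.

*Step 4: construction of the blocks.* A *tower* over a nonnull set $Y$ is a finite family of isomorphisms $\tau_1,\dots,\tau_n$ of the measure algebra of $Y$ onto those of disjoint sets $\tau_j(Y)$. These sets, the *levels*, must each lie in $S$ or in $B$. With the square root of a Radon–Nikodym derivative as weight, $\tau_j$ induces an order-preserving unitary map that takes $L_2(Z)$ onto $L_2(\tau_j(Z))$ for every $Z\subset Y$.

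Two different isomorphisms $\tau,\tau'$ defined on $Y$ can be given disjoint levels by shrinking $Y$. If, say, $\tau(Z)\setminus\tau'(Z)$ is nonnull, it suffices to replace $Y$ by the preimage of this set under $\tau$.

Start with a tower of one level. Given a tower of $n$ levels, shrink $Y$ so that each level has property (c), and compose the isomorphisms from (c) with the $\tau_j$. Shrink $Y$ again so that any two of the old and new isomorphisms either coincide or have disjoint levels. We get a tower $\tau_1,\dots,\tau_{n'}$, $n'\ge n$, and index sets $\Gamma_j$ such that

$$\partial\tau_j(Z)=\bigcup_{i\in\Gamma_j}\tau_i(Z),\qquad Z\subset Y,\quad j\le n,\tag{10}$$

and each new index belongs to some $\Gamma_j$. We may also assume that the levels have total measure less than $\eta$.

An operator on $L_2(Y)$ that preserves every $L_2(Z)$ is a multiplication. So by (10), the compression of $\widetilde W$ to the first $n$ levels is multiplication by a matrix, whose $(i,j)$ entry is nonzero a.e. when $i\in\Gamma_j$. Let $w(y)$ be the part of this matrix with rows in $B$ and columns in $S$. Its norm is at most $L$. Its graph is connected, since each level was added as a neighbour of an earlier one.

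Apply (b) over the subset of $Y$ on which a given square submatrix of $w(y)$ is invertible. It shows that the inverse has norm at most $1/\theta$ a.e. there. Lemma 4 now gives $n\le n_0$.

Hence $n'=n$ after finitely many rounds. The union $E$ of the levels then satisfies $\partial E\subset E$, and by symmetry so does its complement. By exhaustion, $\Omega_c$ is a disjoint union of countably many such towers.

*Step 5: conclusion.* On each of these towers, and on each atomic component, $N$ is given by the equations $w(y)u_S(y)-u_B(y)=0$. Apart from finitely many finite atomic components, there are at most $n_0$ unknowns, and the nonzero $r\times r$ subdeterminants of $w(y)$ have moduli in $[\theta^r,L^r]$. Let $\Lambda(y)$ be the matrix of this system, completed by zero rows. Let $Y_k$ be the disjoint union of the parameter sets of the systems with $k$ unknowns. This is the required splitting. □

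**THEOREM 3.** *Let $\mu$ be $\sigma$-finite and let $A:L_2(\Omega,\mu)\to F$ be a nonzero bounded linear operator. The following are equivalent.*

(i) *The problem (1), (3) is solvable for every box and every $f$.*

(ii) *It is well-posed in the sense of Tikhonov for every box and every $f$.*

(iii) *There is $C$ such that, for every box and every $f$, we have $U_*\neq\emptyset$ and*
$$d(u,U_*)\le C\sqrt{J(u)-J_*},\qquad u\in U.$$

(iv) $\gamma_*>0$.

(v) *$A$ is normally solvable and its kernel splits into blocks.*

*The least constant in* (iii) *is $1/\gamma_*$.*

*Proof.* By Theorem 2 and (4), (iv) implies (iii) with $C=1/\gamma_*$. The data $U=L_2(E)$, $f=0$ show that no smaller constant works. Clearly (iii) ⇒ (ii) ⇒ (i). Lemmas 1 and 5 give (i) ⇒ (v).

Assume (v) and work in $\bigoplus_kL_2(Y_k;\mathbb R^k)$. Since $\|\Lambda(y)\|\le n\kappa$,
$$\|\Lambda u\|\le n\kappa\,d(u,N)\le n\kappa\|Au\|/\gamma(\Omega).$$
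A set $E$ selects, for each $y$, some columns of $\Lambda(y)$. Denote the resulting matrix by $\Lambda_E(y)$. The product of its nonzero singular values is at least $1/\kappa$, so each of them is at least $(n\kappa)^{-n}$. If $u\in L_2(E)$ and $u\perp N_E$, then $u(y)\perp\operatorname{Ker}\Lambda_E(y)$ a.e. Hence $\|\Lambda u\|\ge(n\kappa)^{-n}\|u\|$, and (iv) follows. □

**4.** On a box with $a,b\in L_2$ a solution always exists. We show that the same class of operators governs stability estimates on such boxes.

**THEOREM 4.** *Let $\gamma_*=0$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. Then there are a box $U\ni0$ with $a,b\in L_2$ and points $u_n\in U$, $u_n\to0$, such that for $f=0$*

$$d(u_n,U_*)>n\,\omega(\|Au_n\|),\qquad n\ge1.\tag{11}$$

*Proof.* It suffices to obtain (11) on some box containing $0$, with $\sum\|u_n\|<\infty$, and then to add the constraint $|u|\le\sum|u_n|$. By Lemma 5 and Theorem 3, $A$ is not tame.

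If $\gamma(E)=0$ for some $E$, take $U=L_2(E)$ and $u_n=2^{-n}z_n$, where $z_n\in L_2(E)$ are unit vectors orthogonal to $N_E$ with $\|Az_n\|$ small enough.

Otherwise all minors are closed, and (P) fails for a minor $X=(N_{S\cup G})|_S$ or for its complement. It is enough to find a box $V\ni0$ in $L_2(S)$ and $x_n\in V$ such that

$$\sum\|x_n\|<\infty,\qquad d(x_n,V\cap X)>n\,\omega\big(\|A\|\,d(x_n,X)\big).\tag{12}$$

Indeed, the open mapping theorem gives $l_n\in L_2(G)$ with $P_Xx_n+l_n\in N$ and $\|l_n\|\le C\|x_n\|$. Then $U=V+L_2(G)$ and $u_n=x_n+l_n$ satisfy (11).

If (P) fails for $X^\perp$ at $g$, take $V=K(g)$. Then $V\cap X=\{0\}$, while $V$ contains unit vectors arbitrarily close to $X$. Suitable multiples of them satisfy (12).

Suppose that (P) fails for $X$ at $v$. After a change of signs and normalization, $v\ge0$ and $\|v\|=1$.*A single obstacle.* Take a unit $z\in K(v)$ with $\|P_Xz\|$ small. Both $\int_{z\le v}z^2$ and $\int_{z>v}v^2$ are at most $\langle z,v\rangle\le\|P_Xz\|$. Restrict $z$ to $D=\{v<z\le Rv\}$, with $R$ large, and normalize it again. For any $\varepsilon\in(0,1)$ we thus obtain a unit vector $z$ with support $D$ such that
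$$0\le z\le R'v,\qquad\mu(D)<\varepsilon,\qquad\|P_Xz\|<\varepsilon.$$
The set of $w\in X$ with $w\ge z$ on $D$ is nonempty, and all its elements have $\|w\|\ge1/\varepsilon$. Dividing by the least of these norms, we get a function $e$ with $\|e\|\le\varepsilon$ and a unit $w\in X$ which has least norm subject to $w\ge e$ on $D$.

There is $\eta>0$ such that $\|w'\|>\frac12$ whenever $w'\in X$ and $w'\ge e$ on $D$ outside a set of measure at most $\eta$. Otherwise we could take counterexamples for $\eta=2^{-k}$, and a weak cluster point of them would contradict the minimality of $w$.

*Combining the obstacles.* Inductively choose first $t_n\in(0,2^{-n})$, then $\varepsilon_n$, and the corresponding $D_n,e_n,w_n,\eta_n$. Put
$$h_n=t_n(e_n-w_n-v).$$
Then $\|h_n\|\le3t_n$, and $h_n\le-t_nv<0$ on $D_n$. So $t_n$ can be taken small enough that, whatever $\varepsilon_n$ is, the sets $Z_{ln}=D_l\cap\{h_n<h_l\}$ have measure at most $2^{-n}\eta_l$ for all $l<n$.

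Put $D_l'=D_l\setminus\bigcup_{n>l}Z_{ln}$ and
$$V=\{x\in L_2(S):\ x\ge h_l\text{ on }D_l'\text{ for all }l\}.$$
Let $x_n$ equal $0$ on $\bigcup_{l>n}D_l$ and $h_n$ elsewhere. Then $0,x_n\in V$ and
$$\rho_n:=\|x_n+t_n(w_n+v)\|\le t_n\varepsilon_n+\sum_{l>n}\|1_{D_l}h_n\|.$$
If the $\varepsilon_l$ are chosen successively small enough, then $\rho_n\le t_n/4$ and $n\,\omega(\|A\|\rho_n)<t_n/4$ for all $n$.

For $x\in V\cap X$, the function $x/t_n+w_n+v\in X$ is at least $e_n$ on $D_n'$, so its norm exceeds $\frac12$. Hence $\|x-x_n\|\ge t_n/4$. Since $d(x_n,X)\le\rho_n$, we obtain (12). □

In particular, suppose that an estimate $d(u,U\cap N)\le C\|Au\|^\alpha$ holds on each box $U\ni0$ with $a,b\in L_2$, where $C$ and $\alpha>0$ may depend on the box. Taking $\omega(t)=1/\log(2+1/t)$, we see that all the conditions of Theorem 3 hold.

**Corollary.** *In each of the following cases, (1), (3) has no solution for some box and some $f$, and the conclusion of Theorem 4 holds:*

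(a) *$\mu$ is nonatomic, and $A\ne0$ has finite rank or a nonzero finite-dimensional kernel;*

(b) *$A\neq0$ is a translation-invariant operator on $L_2(\mathbb R^d)$ which is not bounded below.*

*Proof.* We show that (v) fails. If (v) holds and $\mu$ is nonatomic, then $N$ and $N^\perp$ are invariant under multiplication by bounded functions on the nonatomic spaces $Y_k$. So each of them is zero or infinite-dimensional, which settles (a).

Suppose that (v) holds in case (b). The functions $\varphi\in L_\infty$ with $\varphi N\subset N$ form a weak\* closed translation-invariant algebra. The blocks over a suitably small part of some $Y_k$ occupy a set $Z$ of finite positive Lebesgue measure, and $1_Z$ belongs to this algebra. By convolution, the algebra contains a nonzero function from $C_0(\mathbb R^d)$. Its translates separate points, so the algebra is all of $L_\infty$ by the Stone–Weierstrass theorem.

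Thus $N=L_2(E)$ for a translation-invariant set $E$, and $N=0$ because $A\ne0$. Being normally solvable, $A$ is then bounded below, a contradiction. □
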